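# A second infinite width limit for normalized deep networks with $L_2$ regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinite width theory predicts that a normalized network in NTK parameterization, trained with $L_2$ regularization, converges to kernel ridge regression. We show that the kernel description holds for a time logarithmic in the width $n$, and we describe what replaces it. We consider networks of any fixed depth with RMS layer normalization and smooth activations. They are trained on a finite data set by SGD, with a fixed stable learning rate $\eta$ and a fixed $L_2$ coefficient $\lambda>0$. In a window around step $\log n/(2|\log(1-\eta\lambda)|)$, such a network has a second infinite width limit. This limit is independent of the initialization scale, and is a limit of feature learning ($\mu$P) trajectories. It exists on an initial part of the window, and on the rest unless the preactivations of an entire layer vanish. For full-batch MSE loss with a nondegenerate kernel, we prove that an initial part of the new learning curve becomes independent of $\lambda$ and $\eta$ as $\lambda\to0$. Finally, for normalized tanh networks of every depth, we give a multi-task problem on which the second limit classifies all held-out labels correctly, while every kernel regression has zero expected margin.

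## 1 Introduction

Wide networks have two well known limits. In NTK parameterization the features do not move, and training is a kernel method (Jacot et al., 2018). In the maximal update parameterization, $\mu$P, features are learned (Yang and Hu, 2021). For a fixed number of steps, the choice between the two is made by scaling the hyperparameters with the width.

Lewkowycz and Gur-Ari (2020) asked how $L_2$ regularization fits into this picture. They observed that overparameterized networks reach their best performance after about $c/(\eta\lambda)$ steps. This performance is nearly independent of $\lambda$ when $\lambda$ is small, depends little on $\eta$ and on the initialization scale, and often exceeds the performance at $\lambda=0$.

They also derived the infinite width dynamics of networks that are homogeneous of degree $k$ in their parameters. Normalized networks have $k=1$. In this case their kernel is constant, and the late time solution is kernel ridge regression. This leaves open whether $L_2$ regularization can account for the gap between kernels and trained networks, a question that motivated their work. Here we let the training time grow with the width, and find that it produces such a gap.

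### 1.1 Our contribution

We study networks of any fixed depth with RMS layer normalization and smooth activations, on a fixed finite data set. Let $n$ be the width and $\sigma$ the initialization scale. The relevant clock is
$$\gamma_t=\frac{1}{\sigma\sqrt n\,(1-\eta\lambda)^t}.$$
We prove the following.

1. Fix any $\lambda>0$ and any learning rate in the stable range. The kernel description holds as long as $\gamma_t\to0$. When $\gamma_t\to\gamma>0$, the network has a second limit, which is deterministic given the batches and does not depend on $\sigma$. It is the $\mu$P trajectory started in the infinite past. This holds for all $\gamma$ below a positive constant, and for larger $\gamma$ unless the preactivations of a layer vanish (Theorem 1).
2. For full-batch MSE loss with a positive definite kernel, and $\gamma$ below a positive constant, the predictions converge as $\lambda\to0$ and $n\to\infty$ to a single curve $\Phi_0(\gamma)$. The two limits may be taken at any relative rate. The curve does not depend on $\lambda$, $\eta$ or $\sigma$, and each of its points is reached after $(1+o(1))\log(\gamma\sigma\sqrt n)/(\eta\lambda)$ steps (Theorem 2).

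The first result needs no width-dependent hyperparameter. The $L_2$ term alone carries the network from one parameterization to the other.

**Applications.** We show that the second limit can generalize where the first cannot. For odd activations such as tanh, orthonormal inputs and a partly observed label matrix, we compute the leading prediction on unobserved entries at every depth (Theorem 3). For rank one sign labels, $2m-1$ suitably placed entries give the correct sign on all the remaining entries of an $m\times m$ matrix. We also show, in the setting of Theorem 2, that starting with a large $\lambda$ and then lowering it gives the same predictions in less time.

**Theoretical contribution.** Limit theorems for $\mu$P based on tensor programs apply to a fixed number of steps, and we need about $\log n$ steps. The usual stability argument is not available, because the gradient of a deep network is not Lipschitz uniformly in the width. Our main technical step is a sub-Gaussian bound on the backpropagated vectors that is uniform in the number of steps, provided the total step size is small. It lets us discard the distant past.

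**Related works.** The rescaling that removes the $L_2$ term from a normalized network is due to Li and Arora (2020), and $1/\gamma$ is the laziness parameter of Chizat et al. (2019). Kumar et al. (2024) suggested that weight decay ends lazy training, and Pracher et al. (2026) developed this idea in an approximate reduced model. Kosson et al. (2025) found empirically that weight decay can matter more than the parameterization.

The closest rigorous work is at fixed width. Lyu et al. (2024) proved that a homogeneous network with initialization scale $\alpha\to\infty$ and $\lambda\to0$ is a kernel predictor at time $(1-c)\log\alpha/\lambda$, and comes near a KKT point by time $(1+c)\log\alpha/\lambda$. Their examples include matrix completion with a factorized model. Our limit describes the transition itself, which their two times bracket. Boursier et al. (2025) derived a Riemannian flow as $\lambda\to0$, and Kim (2026) studied its effect on the network function. Equation (5) below discretizes this flow in our variables. What Theorem 2 adds is that the flow has an infinite width limit, and that the two limits can be taken jointly.

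At infinite width, Yang and Hu (2021) and Altrock and Dereich (2026) treat a fixed number of steps from a $\mu$P initialization, the latter with weight decay. Bordelon and Pehlevan (2022) derived the corresponding field theory by physics methods.

## 2 Theoretical results

For vectors in $\mathbb R^n$, and for parameter vectors, we write $\langle v,w\rangle=v\cdot w/n$ and $\|v\|^2=\langle v,v\rangle$. The ordinary Euclidean and operator norms are denoted by $|\cdot|$. The network has $L$ hidden layers:
$$h^1=W^1x,\quad z^l=\frac{h^l}{\|h^l\|},\quad x^l=\phi_l(z^1,\dots,z^l),\quad h^{l+1}=\frac{W^{l+1}x^l}{\sqrt n},\quad f_\theta(x,c)=\frac{a_c\cdot x^L}{\sqrt n}.\tag{1}$$
Each $\phi_l:\mathbb R^l\to\mathbb R$ acts coordinatewise. We assume that it is $C^2$ and not identically zero, with bounded first and second derivatives. This covers tanh, GELU and SiLU networks, with or without skip connections. The network is 1-homogeneous in $\theta=(W^1,\dots,W^L,a)$.

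An *example* is a pair $p=(x,c)$ of a nonzero input and an output index. We fix a finite set $X$ of training and test examples, and regard $f_t=f_{\theta_t}$ as a vector in $\mathbb R^X$. Training starts from $\theta_0=\sigma u_0$, where $u_0$ has i.i.d. $\mathcal N(0,1)$ entries, and follows
$$\theta_{t+1}=\rho\,\theta_t-\eta\,\partial_\theta\mathcal L_t(f_{\theta_t}),\qquad \rho=1-\eta\lambda.\tag{2}$$
The batch losses $\mathcal L_t$ form a deterministic sequence from a fixed finite family of $C^2$ functions with Hessians between $0$ and $I$. MSE and softmax cross-entropy are included.

We assume that $\sigma=\sigma_n$ is bounded and that $\sigma\sqrt n\to\infty$. A constant $\sigma$ is the NTK parameterization. All limits in $n$ are in probability, and may be taken along any sequence of widths.

Let $F_p(u)=\langle a_c,x^L\rangle$, evaluated at parameters $u$, and let $\nabla$ be the gradient with respect to $\langle\cdot,\cdot\rangle$. Define
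$$u_t=\frac{\theta_t}{\sigma\rho^t},\qquad \gamma_t=\frac1{\sigma\sqrt n\,\rho^t}.\tag{3}$$
By homogeneity, (2) is equivalent to
$$f_t=\frac{F(u_t)}{\gamma_t},\qquad u_{t+1}=u_t-\eta\gamma_{t+1}\sum_p\partial_p\mathcal L_t(f_t)\,\nabla F_p(u_t).\tag{4}$$
The tangent kernel at step $t$ is $\Theta(u_t)$, where $\Theta_{pq}=\langle\nabla F_p,\nabla F_q\rangle$. We write $K=\lim_n\Theta(u_0)$, and $K^{\rm hid}$ for the part of $K$ that comes from $W^1,\dots,W^L$.

If instead $\sigma=1/(\gamma'\sqrt n)$ for a constant $\gamma'$, then (4) is $\mu$P training with weight decay, in the form used by Bordelon and Pehlevan (2022). We call this the *$\mu$P run started at $\gamma'$*. The following is our main result.

**Theorem 1.** *Fix $\eta,\lambda>0$ with $\eta\lambda<1$ and $\eta(\lambda+|K|)<2$. There is a constant $\gamma_*>0$, independent of $\sigma$ and of the order of the batches, such that the following hold for any sequence of times $T=T_n$.*

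*(i) Let $\bar f_0=f_0$ and $\bar f_{t+1}=\rho\bar f_t-\eta K\nabla\mathcal L_t(\bar f_t)$. If $\gamma_T\to0$, then*
$$\max_{t\le T}\big(|f_t-\bar f_t|+|\Theta(u_t)-K|\big)\to0.$$

*(ii) Suppose that $\gamma_T\to\gamma\in(0,\gamma_*)$, and that for each $j\ge1$ the loss $\mathcal L_{T-j}$ is eventually independent of $n$. Then $f_T$, $\Theta(u_T)$, and all inner products among the features $x^l_p(u_0)$ and $x^l_p(u_T)$ have deterministic limits. These equal the limits, as $n\to\infty$ and then $M\to\infty$, of the same quantities for the $\mu$P run started at $\gamma\rho^M$ and trained on $\mathcal L_{T-M},\dots,\mathcal L_{T-1}$. In particular, they do not depend on $\sigma$.*

*The same holds for every finite $\gamma\ge\gamma_*$, unless $\|h^l_p(u_{T-j})\|\to0$ for some $l$, $p$ and fixed $j\ge0$.*

*(iii) For full-batch training with loss $\mathcal L$, let $\Phi(\gamma)$ be the limit of $f_T$ in (ii). Let $f_*$ be the unique solution of $\lambda f_*=-K\nabla\mathcal L(f_*)$, and let $\nu=-\nabla\mathcal L(f_*)/\lambda$. As $\gamma\to0$, we have $\Phi(\gamma)\to f_*$ and*
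$$\lim_n\|x^L_p(u_T)-x^L_p(u_0)\|\ \ge\ \gamma\,|(K^{\rm hid}\nu)_p|-o(\gamma).$$

For MSE loss, $f_*$ is kernel ridge regression. Thus the second limit starts at the point where the first one ends. If $K^{\rm hid}\nu\ne0$, the features then move by an amount that does not vanish with the width.

For constant $\sigma$, the values $\gamma_t$ lie on a geometric grid whose offset depends on $n$, which is why we allow subsequences of widths. Changing $\sigma$ only shifts the time at which a given $\gamma$ is reached.

The exception in (ii) is the case in which the normalization in (1) becomes $0/0$. It cannot occur if $\|h^l\|$ is replaced by the stabilized normalizer $(\|h^l\|^2+\epsilon\sigma^2\rho^{2t})^{1/2}$ with $\epsilon>0$. The stabilizer is a constant in the variables $u$, so the proof applies unchanged and gives the limit for all $\gamma$.

**Independence of $\lambda$.** We now take $\mathcal L(f)=\frac12\sum_{p\in S}(f_p-y_p)^2$ for a training set $S\subset X$. A subscript $S$ denotes restriction to $S$. For an integer $J$, define
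$$v_0=u_0,\qquad v_{j+1}=v_j+\frac\gamma J\sum_{p\in S}\big(\Theta_S(v_j)^{-1}y\big)_p\nabla F_p(v_j).\tag{5}$$
This recursion involves none of $\eta$, $\lambda$ and $\sigma$.

**Theorem 2.** *Consider full-batch MSE training with $K_S$ positive definite, and fix $\bar\eta<2/|K|$. There is a constant $\gamma_*'>0$ such that, for $0<\gamma<\gamma_*'$, the limit*
$$\Phi_0(\gamma)=\lim_{J\to\infty}\lim_{n\to\infty}F(v_J)/\gamma$$
*exists and is deterministic. For any sequences $0<\eta_n\le\bar\eta$ and $0<\lambda_n\to0$, and any times $T$ with $\gamma_T\to\gamma$, we have $f_T\to\Phi_0(\gamma)$.*

*In contrast, if $\lambda=0$ then $\sup_{t\ge0}\|u_t-u_0\|\to0$.*

On this range of $\gamma$, the empirical laws of Lewkowycz and Gur-Ari therefore hold for the whole learning curve. The test predictions do not depend on $\lambda$, $\eta$ or $\sigma$, and the time needed to reach them is proportional to $1/(\eta\lambda)$. The next section shows that $\Phi_0$ need not be constant. All proofs are in the Supplementary material.

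## 3 Applications

**Generalization beyond kernels.** Consider $m$ inputs and $m$ tasks, where each input is labelled for only some of the tasks. The inputs are the standard basis vectors $e_1,\dots,e_m$, so an example is an entry $(i,c)$ of an $m\times m$ matrix. Let $Y$ be the matrix of training labels, set to zero outside $S$.

**Theorem 3.** *Let $x^l=\phi(z^l)$, where $\phi$ is odd and smooth, its derivatives of all positive orders are bounded, and $\mathbb E\phi'(Z)\neq0$ for $Z\sim\mathcal N(0,1)$. Train with full-batch MSE loss, with $\eta,\lambda$ as in Theorem 1. There is a constant $\chi>0$, depending only on $\phi,L,\eta,\lambda$, such that for every $(i,c)\notin S$,*
$$\Phi(\gamma)_{ic}=\chi\,\gamma^2\,(YY^\top Y)_{ic}+o(\gamma^2)\qquad(\gamma\to0).\tag{6}$$
*The same holds for $\Phi_0$, with a constant $\chi>0$ depending only on $\phi$ and $L$. If instead $\lambda=0$ and $\eta<2/|K|$, then $\sup_t|f_t(i,c)-f_0(i,c)|\to0$.*

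Suppose that the labels are $y_{ic}=s_is'_c$, with independent uniform signs $s_i$ and $s'_c$. Then $y_{ic}(YY^\top Y)_{ic}$ counts the rectangles that have $(i,c)$ as one corner and their other three corners in $S$.

If $S$ consists of the first row and the first column, every unobserved entry has such a rectangle. For any small enough fixed $\gamma$, the network then classifies all $(m-1)^2$ unobserved entries correctly, with probability tending to one. Its margin does not vanish with the width. With $\lambda=0$ and constant $\sigma$, the expected accuracy remains at chance for all time.

No kernel regression can match this, for any kernel on (input, task) pairs that is chosen independently of the labels. Its prediction $\hat y$ is linear in the training labels, and distinct entries of $y$ are uncorrelated. Hence $\mathbb E[y_{ic}\hat y_{ic}]=0$ on every unobserved entry.

**$L_2$ schedules.** The AutoL2 algorithm of Lewkowycz and Gur-Ari starts with a large $\lambda$ and lowers it during training. In the setting of Theorem 2, a two-stage schedule of this kind is provably faster. For a schedule, replace $\rho^t$ in (3) by $\prod_{s<t}(1-\eta\lambda_s)$.

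**Corollary.** *Fix $\eta\le\bar\eta$, $\sigma$ and $\gamma<\gamma_*'$, and let $w_n\to\infty$ with $w_n=o(\log n)$. Train with a fixed coefficient allowed by Theorem 1 until $\gamma_t\ge e^{-w_n}$, and then with $\lambda_n\to0$ until $\gamma_t\ge\gamma$. The final prediction converges to $\Phi_0(\gamma)$.*

This takes $O(\log n+w_n/\lambda_n)$ steps, where $w_n$ may grow arbitrarily slowly. A constant coefficient $\lambda_n$ needs order $\log n/\lambda_n$ steps to give the same prediction.

## 4 Discussion

For the normalized networks studied here, $L_2$ regularization joins the kernel and feature learning limits into a single trajectory. The initialization scale determines when the second phase begins, and has no effect on its shape.

Several questions remain open. Our limit covers finite $\gamma$ and does not describe the end point $\gamma\to\infty$. We prove independence of $\lambda$ only for MSE loss and on an initial range of $\gamma$, which need not contain the time of peak performance. Theorem 3 gives perfect accuracy, but only a small margin. Finally, our estimates use bounded second derivatives and layerwise normalization, so they do not cover ReLU or batch normalization.

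# Supplementary material

## A Details of theoretical results

The constant $C$ may change from line to line. It never depends on $n$, on the number of steps, on $\gamma$, or on the truncation level $R$. Inequalities between random quantities hold with probability tending to one. The notation $o_P(1)$ refers to $n\to\infty$ with $R$, $M$, $J$ and $\gamma$ fixed.

We use the master theorem for tensor programs (Yang, 2020; Yang and Hu, 2021, Theorem 7.4), in the following form.

A *program* starts from finitely many independent standard Gaussian vectors in $\mathbb R^n$, and independent $n\times n$ matrices $G$ with i.i.d. $\mathcal N(0,1/n)$ entries. It performs a fixed finite number of the following operations:

- multiplication of a vector by some $G$ or $G^\top$;
- coordinatewise application of a pseudo-Lipschitz function of earlier vectors and scalars;
- averaging of a vector over its coordinates;
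- application of a continuous function to earlier scalars.

Here pseudo-Lipschitz means that the local Lipschitz constant grows at most polynomially.

**Master theorem.** *Every scalar of a program converges almost surely to a constant. The limits are computed by assigning a real random variable $Z^v$ to each vector $v$. Averages become expectations, coordinatewise maps act with scalars frozen at their limits, and*
$$Z^{Gv}=\hat Z^{Gv}+\sum_w Z^w\,\mathbb E\frac{\partial Z^v}{\partial\hat Z^{G^\top w}}.$$
*The sum runs over earlier products $G^\top w$, and $Z^v$ is viewed as the explicit function of the hatted and initial variables given by this recursion. The hatted variables are centered and jointly Gaussian, with $\mathbb E\hat Z^{Gv}\hat Z^{Gv'}=\mathbb EZ^vZ^{v'}$. Those of different matrices, or of $G$ and $G^\top$, are independent of each other and of the initial variables. The same rules hold with $G$ and $G^\top$ exchanged.*

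In particular, all empirical moments of a program vector converge.

### A.1 Three lemmas

For an example $p=(x,c)$, the backward pass is
$$b^L=a_c,\quad d^l=\sum_{k\ge l}\partial_l\phi_k(z^1,\dots,z^k)\odot b^k,\quad g^l=\frac{d^l-\langle d^l,z^l\rangle z^l}{\|h^l\|},\quad b^{l-1}=\frac{(W^l)^\top g^l}{\sqrt n}.\tag{S1}$$
The blocks of $\nabla F_p$ are $x^L$ for $a_c$, $g^1x^\top$ for $W^1$, and $g^l(x^{l-1})^\top/\sqrt n$ for $W^l$ with $l\ge2$. Note that $\|vw^\top/\sqrt n\|=\|v\|\|w\|$, and that $|W|/\sqrt n\le\|W\|$ for any matrix $W$.

Call $u$ *$\Lambda$-regular* if $|W^l|/\sqrt n\le\Lambda$, $\|a_c\|\le\Lambda$ and $\|h^l_p\|\ge1/\Lambda$ for all $l,c,p$. Define the tail
$$\tau_R(u)=\max_{l,p}\big\|(|b^l_p(u)|-R)_+\big\|,$$
where the absolute value and positive part are taken coordinatewise.

**Lemma 1.** *For each $\Lambda$ there are $\delta,C>0$ with the following property. If $u$ is $\Lambda$-regular and $\|v-u\|\le\delta$, then $v$ is $2\Lambda$-regular, and its forward and backward vectors have norm at most $C$. The forward vectors and $F$ at $v$ and $u$ differ by at most $C\|v-u\|$. For all $R\ge1$,*
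$$\|\nabla F_p(v)-\nabla F_p(u)\|\le C\big(R\|v-u\|+\tau_R(u)\big).\tag{S2}$$

*Proof.* The forward statements follow by induction on $l$. Indeed, $\phi_l$ is Lipschitz, $h\mapsto h/\|h\|$ is Lipschitz away from zero, and the matrices $W^l/\sqrt n$ have bounded operator norm. The norm bounds on backward vectors follow from (S1).

The only operation in (S1) that is not Lipschitz is the product $\psi(z)\odot b$, where $\psi$ is bounded and Lipschitz. Using $|b|\le R+(|b|-R)_+$, we get
$$\|\psi(z')\odot b'-\psi(z)\odot b\|\le C\big(\|b'-b\|+R\|z'-z\|+\|(|b|-R)_+\|\big).\tag{S3}$$
Here $R$ multiplies only forward differences, so descending induction on $l$ gives (S2). ∎

Only the tail at $u$ appears in (S2). We will never need to bound the tails along the long trajectory directly.

At initialization, the operator norms $|W^l|/\sqrt n$ are bounded. The normalizers $\|h^l_p\|$ have positive limits, since for a given input the $z^l$ converge to independent standard Gaussians and no $\phi_l$ is identically zero. So $u_0$ is $\Lambda_0$-regular for a constant $\Lambda_0$. We fix a ball $\mathcal B$ of constant radius around $u_0$, such that Lemma 1 applies to every pair of its points with the same constant.

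A *path* is a sequence
$$v_0=u_0,\qquad v_{j+1}=v_j+\sum_p\varepsilon_{jp}\nabla F_p(v_j),$$
and its *mass* is $\sum_{j,p}|\varepsilon_{jp}|$. A path of small mass $\varepsilon$ stays in $\mathcal B$, within distance $C\varepsilon$ of $u_0$. In a *program path*, the number of steps does not depend on $n$, and each $\varepsilon_j$ is a fixed continuous function of $F(v_j)$ and $\Theta(v_j)$.

The next lemma rests on bounds for response coefficients. Bounds of this kind were used for Lipschitz dynamics with a single random matrix by Celentano et al. (2021).

**Lemma 2.** *There are constants $\varepsilon_*,C>0$, depending only on the architecture and on $X$, with the following property. On any program path of mass at most $\varepsilon_*$, for all $j$ and all $R\ge1$,*
$$\tau_R(v_j)\le Ce^{-R^2/C}+o_P(1).$$

*Proof.* The path stays in $\mathcal B$. Clipping the normalizers from below at $1/(2\Lambda_0)$ therefore does not change it, and makes it a program. In this proof we use the same symbols for vectors and scalars as for their limits.

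Let $i,k$ denote pairs (step, example), and let $j(i)$ be the step of $i$. Write $k\prec i$ if $j(k)<j(i)$, and $k\preceq i$ if $j(k)\le j(i)$. At step $j(i)$,
$$W^{l+1}/\sqrt n=G^{l+1}+\sum_{k\prec i}\varepsilon_k\,g_k^{l+1}(x_k^l)^\top/n.$$
The master theorem gives
$$h_i^l=\hat h_i^l+\sum_{k\prec i}\alpha^l_{ik}g_k^l,\qquad b_i^l=\hat b_i^l+\sum_{k\preceq i}\beta^l_{ik}x_k^l.\tag{S4}$$
Here $\hat h^1_i$ and $\hat b^L_i$ come from the initial $W^1$ and $a$, and $|\alpha^1_{ik}|\le C|\varepsilon_k|$ and $|\beta^L_{ik}|\le|\varepsilon_k|1_{k\prec i}$. For $l<L$,
$$\alpha^{l+1}_{ik}=\varepsilon_k\mathbb E[x_i^lx_k^l]+\mathbb E\frac{\partial x_i^l}{\partial\hat b_k^l},\qquad \beta^l_{ik}=1_{k\prec i}\,\varepsilon_k\mathbb E[g_i^{l+1}g_k^{l+1}]+\mathbb E\frac{\partial g_i^{l+1}}{\partial\hat h_k^{l+1}}.$$
By Lemma 1, all second moments here, and the variances of all hatted variables, are at most $C$.

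With scalars frozen, $x_i^l$ is a $C$-Lipschitz function of $h_i^1,\dots,h_i^l$. By (S1), $g_i^l$ is a function of the $h_i^{l'}$ and of $b_i^l,\dots,b_i^L$, with at most linear growth. Its $b$-derivatives are bounded by $C$, and its $h$-derivatives by $C(1+\sum_{l'\ge l}|b_i^{l'}|)$.

We claim that
$$|\alpha^l_{ik}|\le A_l|\varepsilon_k|,\qquad\sum_k|\beta^l_{ik}|\le B_l,\tag{S5}$$
where $A_l=C_1^l$ and $B_l=C_1^{L-l}$ for a large constant $C_1$. Put $A=A_L$ and $B=B_1$. The constants $C$ below do not depend on $C_1$, and $\varepsilon_*\le1$ is chosen after $C_1$.

We prove (S5) by induction in the order of computation. Within each step, this order is $\alpha^1,\dots,\alpha^L$ followed by $\beta^L,\dots,\beta^1$. Suppose that (S5) holds for all variables generated so far.

*Tails.* Let $\|\cdot\|_\psi$ be the sub-Gaussian norm, and let $N$ be its maximum over the $h$ variables generated so far. It is finite by linear growth. From (S4) and (S5),
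$$\|b_i^l\|_\psi\le CB_l(1+N),\qquad N\le C+CAB\varepsilon_*(1+N).$$
For small $\varepsilon_*$ this gives $N\le C$, and so
$$\|b_i^l\|_\psi\le CB_l.\tag{S6}$$

*Derivatives.* Let $\partial$ be a derivative in the hatted variables along a deterministic direction. Let $D_j$ be the maximum of $|\partial h|$ over the $h$ variables generated so far at steps at most $j$. Then $|\partial b^l_i|\le|\partial\hat b^l_i|+CB_lD_{j(i)}$, and hence
$$|\partial g_i^l|\le C\sum_{l'\ge l}\Big(|\partial\hat b_i^{l'}|+(B_l+|b_i^{l'}|)D_{j(i)}\Big).\tag{S7}$$
Substituting in (S4),
$$|\partial h_i^l|\le|\partial\hat h_i^l|+CA_l\sum_{k\prec i}\sum_{l'}|\varepsilon_k||\partial\hat b_k^{l'}|+\sum_{k\prec i}Q_kD_{j(k)},\tag{S8}$$
where $Q_k=CA|\varepsilon_k|(B+\sum_{l'}|b_k^{l'}|)$.

Let $Q$ be the sum of the $Q_k$ over all completed steps. By (S6), $\|Q\|_\psi\le CAB\varepsilon_*$. For small $\varepsilon_*$ we therefore have $\mathbb Ee^{2Q}\le2$ and $A\,\mathbb E[Qe^Q]\le1$.

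*The coefficient $\alpha^{l+1}_{ik}$.* Take $\partial=\partial/\partial\hat b_k^l$. The discrete Gronwall inequality applied to (S8) gives $D_j\le CA|\varepsilon_k|e^Q$. Substituting this back into (S8),
$$|\partial h_i^{l'}|\le C|\varepsilon_k|(A_l+AQe^Q)\qquad\text{for }l'\le l.$$
Hence $|\alpha_{ik}^{l+1}|\le CA_l|\varepsilon_k|$.

*The coefficients $\beta^l_{ik}$.* Take $\partial=\sum_k\pm\,\partial/\partial\hat h_k^{l+1}$, using the signs of $\mathbb E[\partial g_i^{l+1}/\partial\hat h_k^{l+1}]$. Now (S8) gives $D_j\le e^Q$. By (S7), (S6) and the Cauchy–Schwarz inequality, $\sum_k|\beta_{ik}^l|\le CB_{l+1}$.

Choosing $C_1\ge C$ closes the induction. The lemma follows from (S6) and the master theorem. ∎

Apply Lemma 2 to the path with no steps, and combine it with (S2). For $u,v\in\mathcal B$ within distance $\delta$ of $u_0$, we obtain
$$|\langle\nabla F_p(u),\nabla F_q(v)\rangle-K_{pq}|\le\omega(\delta)+o_P(1),\tag{S9}$$
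uniformly in $u$ and $v$. Here $\omega(\delta)=C\inf_{R\ge1}(R\delta+e^{-R^2/C})$, which tends to $0$ as $\delta\to0$.

Integrating $\nabla F$ along a step of (4) gives the exact identity
$$f_{t+1}=\rho f_t-\eta\bar K_t\nabla\mathcal L_t(f_t),\qquad(\bar K_t)_{pq}=\int_0^1\big\langle\nabla F_p(u_t+s(u_{t+1}-u_t)),\nabla F_q(u_t)\big\rangle\,ds,\tag{S10}$$
valid as long as the run stays in $\mathcal B$.

**Lemma 3.** *Let $\eta,\lambda$ be as in Theorem 1. There are a norm $|\cdot|_*$ on $\mathbb R^X$ and constants $\bar\rho\in(\rho,1)$ and $\omega_0>0$ with the following property. For every loss $\mathcal L$ in the family and every matrix $K'$ with $|K'-K|\le\omega_0$, the map $f\mapsto\rho f-\eta K'\nabla\mathcal L(f)$ is $\bar\rho$-Lipschitz in $|\cdot|_*$.*

*Proof.* Let $P$ be the orthogonal projection onto $\ker K$, and let $K^{-1/2}$ be the pseudo-inverse of $K^{1/2}$. For $K'=K$ the Jacobian is $\mathsf J=\rho-\eta KH$, with $0\preceq H\preceq I$. We have $P\mathsf J=\rho P$ and
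$$K^{-1/2}\mathsf J=(\rho-\eta K^{1/2}HK^{1/2})K^{-1/2}-\eta K^{1/2}HP.$$
The matrix in parentheses is symmetric, with spectrum in $[\rho-\eta|K|,\rho]\subset(-1,1)$. So for a large enough constant $N$, $\mathsf J$ is a strict contraction in the norm $|f|_*=|K^{-1/2}f|+N|Pf|$, uniformly in $H$. This persists when $K$ is replaced by a nearby $K'$. ∎

### A.2 Proof of Theorem 1

In this section, constants may depend on $\eta$ and $\lambda$.

*Step 1: an a priori bound.* Using (S9), choose $\varepsilon_1\le\varepsilon_*$ so that $|\bar K_t-K|\le\omega_0$ as long as the mass is at most $\varepsilon_1$. While this holds, (S10) and Lemma 3 give
$$|f_t|\le C(1+\bar\rho^{\,t}|f_0|).\tag{S11}$$
Suppose that $\gamma_t\le\gamma_*$ and that (S11) holds before time $t$. The mass of the first $t$ steps is then at most
$$C\sum_{s<t}\gamma_{s+1}(1+\bar\rho^{\,s}|f_0|)\le C\gamma_t+C|f_0|\sum_{s\ge0}\bar\rho^{\,s}\min(\gamma_{s+1},\gamma_*).\tag{S12}$$

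The last term is $o_P(1)$. Indeed, given the hidden weights, $f_0$ is Gaussian with variance $O(\sigma^2)$, and the sum tends to zero by dominated convergence because $\gamma_0\to0$. For a $\mu$P run the last term is also $o_P(1)$, since the sum is bounded and $f_0=o_P(1)$.

Choose $\gamma_*$ with $C\gamma_*\le\varepsilon_1/2$. By induction on $t$, for both kinds of run and all $t$ with $\gamma_t\le\gamma_*$, (S11) holds and the mass is at most $C\gamma_t+o_P(1)\le\varepsilon_1$. The error term is uniform in $t$.

If $\gamma_T\to0$, then (S9) shows that $\Theta(u_t)$ for $t\le T$, and $\bar K_t$ for $t<T$, converge to $K$ uniformly. Lemma 3 then gives
$$\max_{t\le T}|f_t-\bar f_t|\le C(1+|f_0|)\max_{t<T}|\bar K_t-K|\to0.$$
This proves (i).

*Step 2: discarding the distant past.* Let $\gamma<\gamma_*$. Let $v_t$, for $T-M\le t\le T$, be the $\mu$P run in (ii), with the same Gaussian weights $v_{T-M}=u_0$. Let $f'_t$ be its outputs. Its clock $\gamma\rho^{T-t}$ differs from $\gamma_t$ by $o(1)$.

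By Step 1, this run is a program path of mass at most $\varepsilon_*$. So is the path obtained by stopping at any step and multiplying that step by a fixed $s\in[0,1]$. Write $\tau=Ce^{-R^2/C}$. By Lemma 2 and bounded convergence, $\tau_R$ is at most $\tau+o_P(1)$ at each $v_t$, and on average over each segment $[v_t,v_{t+1}]$.

Define
$$D_t=\max_{T-M\le s\le t}\|u_s-v_s\|,\qquad E_t=|f_t-f'_t|_*.$$
The following inequalities hold up to $o_P(1)$. Since $T\to\infty$, Step 1 gives $D_{T-M}\le C\rho^M$ and $|f_t|,|f'_t|\le C$. Apply (S2), centered on the $\mu$P run, to (S10) and to (4). This gives
$$E_{t+1}\le\bar\rho E_t+C(RD_{t+1}+\tau),\qquad D_{t+1}\le D_t+C\rho^{T-t}(E_t+RD_t+\tau).$$
As $D_t$ is nondecreasing, the first inequality implies $E_t\le C(\bar\rho^{\,t-T+M}+RD_t+\tau)$. Since $\rho<\bar\rho$, the second becomes
$$D_{t+1}\le(1+CR\rho^{T-t})D_t+C\rho^{T-t}\tau+C\bar\rho^{\,M}.$$
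Therefore
$$D_T\le Ce^{CR}\big(M\bar\rho^{\,M}+e^{-R^2/C}\big)+o_P(1).\tag{S13}$$
The right side can be made arbitrarily small by choosing $R$ large and then $M$ large. This way of playing a Gaussian tail against a Gronwall factor is also used by Nguyen and Pham (2020).

Write $U\approx V$ if $\lim_M\limsup_n\mathbb P(\|U-V\|>\epsilon)=0$ for every $\epsilon>0$. We have shown that $u_T\approx v_T$. By Lemmas 1 and 2, the same relation holds for each quantity listed in (ii).

For fixed $M$, each such quantity for the $\mu$P run has a deterministic limit, by the master theorem. The original run does not depend on $M$. So these limits form a Cauchy sequence in $M$, and the quantity for the original run converges to the limit of that sequence.

*Step 3: larger $\gamma$.* Choose $j$ with $\gamma\rho^j<\gamma_*$. Step 2 gives $u_{T-j}\approx v_{T-j}$, and we advance one step at a time. Suppose that $u_t\approx v_t$, that the weight norms in the definition of regularity are bounded at $u_t$, and that for large $M$ the $\mu$P run up to $v_t$ is a program.

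In the forward pass, $h_p^1(u_t)\approx h_p^1(v_t)$. By the Cauchy argument above, $\|h^1_p(u_t)\|$ has a deterministic limit. This limit is positive by hypothesis, and so is its counterpart at $v_t$ for large $M$. We may therefore normalize within the program, and we get $x^1_p(u_t)\approx x^1_p(v_t)$ and $h^2_p(u_t)\approx h^2_p(v_t)$. Repeating this in each layer shows that $u_t$ is $\Lambda$-regular for a constant $\Lambda$, and that the relation $\approx$ holds for all forward vectors.

In the backward pass, suppose that $b_p^k(u_t)\approx b_p^k(v_t)$ for $k\ge l$, which is true for $l=L$. For fixed $M$, the tail $\|(|b_p^k(v_t)|-R)_+\|$ tends to zero as $n\to\infty$ and then $R\to\infty$. The tail is a 1-Lipschitz function of the vector, so the same holds for $b_p^k(u_t)$. Now (S3), centered at $u_t$, gives the relation $\approx$ for $g_p^l$, and hence for $b_p^{l-1}$.

Thus $\nabla F_p(u_t)\approx\nabla F_p(v_t)$, and (4) gives $u_{t+1}\approx v_{t+1}$. The step has bounded norm, so the induction continues. This proves (ii).

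*Step 4: small $\gamma$.* The point $f_*=K\nu$ is the unique fixed point of the contraction in Lemma 3 with $K'=K$. For $t\le T$, Step 1 and (S9) give
$$|f_t-f_*|\le C\bar\rho^{\,t}(1+|f_0|)+C\omega(C\gamma)+o_P(1).$$
Put $\Delta_t=\gamma_{t+1}-\gamma_t=\eta\lambda\gamma_{t+1}$. The coefficients of the path (4) are $\varepsilon_t=-\Delta_t\nabla\mathcal L(f_t)/\lambda$. Summing as in (S12),
$$\sum_{t<T}|\varepsilon_t-\Delta_t\nu|\le C\gamma\,\omega(C\gamma)+o_P(1).\tag{S14}$$

Now decompose the output at $p=(x,c)$ as
$$\gamma_Tf_{T,p}=F_p(u_0)+\big\langle a_c(u_0),\,x^L_p(u_T)-x^L_p(u_0)\big\rangle+\big\langle a_c(u_T)-a_c(u_0),\,x^L_p(u_T)\big\rangle.$$
Up to $o(\gamma)+o_P(1)$, the left side is $\gamma(K\nu)_p$ and the first term on the right vanishes. By (S14), the last term is $\gamma((K-K^{\rm hid})\nu)_p$ to the same accuracy. So the middle term is $\gamma(K^{\rm hid}\nu)_p$. Since $\|a_c(u_0)\|\to1$, the Cauchy–Schwarz inequality gives (iii). ∎

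### A.3 Proof of Theorem 2 and the Corollary

In this section, constants do not depend on $\eta$ or $\lambda$, and all kernels are restricted to $S$.

Choose $\kappa>0$ such that $|I-\eta K|\le1-2\kappa\eta$ for all $\eta\le\bar\eta$. We may assume that $\lambda\le\kappa/2$. Choose $\varepsilon_2\le\varepsilon_*$ so that the kernels in (S9) are within $\kappa/2$ of $K$, in operator norm, on paths of mass at most $\varepsilon_2$.

By (S10), the training residual $r_t=f_t|_S-y$ satisfies
$$r_{t+1}=(\rho-\eta\bar K_t)r_t-\eta\lambda y.$$
While the mass is at most $\varepsilon_2$, we have $|\rho-\eta\bar K_t|\le1-\kappa\eta$, and so
$$|r_t|\le(1-\kappa\eta)^t|r_0|+\lambda|y|/\kappa.\tag{S15}$$

We have $(1-\kappa\eta)/\rho\le1-\kappa\eta/2$ and $\eta\lambda\gamma_{t+1}=\Delta_t$. Hence the mass of the first $t$ steps is at most $C\gamma_0|r_0|+C\gamma_t$. By induction, for small enough $\gamma_*'$ the mass stays below $\varepsilon_2$ while $\gamma_t\le\gamma_*'$. In the same way, (5) is a program path of mass at most $C\gamma\le\varepsilon_2$.

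If $\lambda=0$ then $\gamma_t=\gamma_0\to0$, so the total mass is $o_P(1)$. This proves the last claim of the theorem.

For $\lambda>0$, put $\nu_t=-r_t/\lambda$. Then
$$u_{t+1}=u_t+\Delta_t\sum_{p\in S}\nu_{tp}\nabla F_p(u_t),\qquad\nu_{t+1}=(\rho-\eta\bar K_t)\nu_t+\eta y.$$
Fix $J$ and let $\delta=\gamma/J$. For $1\le j<J$, let $t_j$ be the first time at which $\gamma_t\ge j\delta$, and let $t_J=T$. Since $\Delta_t\le C\eta\lambda\to0$, we have $\gamma_{t_j}\to j\delta$.

Also $\rho^{t_1}=\gamma_0/\gamma_{t_1}\to0$, so $\eta\lambda t_1\to\infty$. For large $n$ it follows that $(1-\kappa\eta)^{t_1}\le e^{-\kappa/\lambda}$. By (S15), $|\nu_t|\le C$ for $t_1\le t\le T$.

Let $D_j=\|u_{t_j}-v_j\|$, so that $D_1\le C\delta+o_P(1)$. For $t_j\le t\le t_{j+1}$ we have $\|u_t-v_j\|\le D_j+C\delta$. By Lemmas 1 and 2, for $t_j\le t<t_{j+1}$,
$$\|\nabla F_p(u_t)-\nabla F_p(v_j)\|+|\bar K_t-\Theta(v_j)|\le C\omega_j,\qquad\omega_j=R(D_j+\delta)+e^{-R^2/C}.$$
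On this block, the error $\xi_t=\nu_t-\Theta(v_j)^{-1}y$ obeys
$$\xi_{t+1}=(I-\eta\Theta(v_j))\xi_t+\eta(\Theta(v_j)-\bar K_t-\lambda)\nu_t.$$
Therefore $|\xi_t|\le C\big((1-\kappa\eta)^{t-t_j}+\omega_j+\lambda\big)$.

Sum over the block with weights $\Delta_t\le C\eta\lambda$. The transient term contributes $O(\lambda)$, so
$$D_{j+1}\le D_j+C\delta\,\omega_j+o_P(1).$$
Gronwall's inequality gives
$$\|u_T-v_J\|\le Ce^{CR}\big(\delta+e^{-R^2/C}\big)+o_P(1).$$
Choose $R$ large and then $J$ large. Since $F$ is Lipschitz on $\mathcal B$, the Cauchy argument of Step 2 gives both the existence of $\Phi_0(\gamma)$ and the convergence of $f_T$.

This proof used only three facts about the starting point: the mass already spent is $o_P(1)$, the output is bounded in probability, and the clock tends to zero. By Step 1 of Section A.2, all three hold at the switching time in the Corollary. This proves the Corollary. ∎

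### A.4 Proof of Theorem 3

We expand the prediction to third order in the mass. The tensors that appear are those of the neural tangent hierarchy (Huang and Yau, 2020; Dyer and Gur-Ari, 2020). We determine their signs at every depth by symmetry.

Write $V_p=\nabla F_p(u_0)$, and let $H_p=\nabla^2F_p(u_0)$, viewed as a self-adjoint operator. Third derivatives are also taken at $u_0$.

**Lemma 4.** *Let $w$ be a linear combination of the vectors $V_q$ and $H_qV_{q'}$, with coefficient vector $s$. Uniformly over sufficiently small $|s|$ and $\|\xi\|$,*
$$\big\|\nabla F_p(u_0+w+\xi)-V_p-H_pw-\tfrac12\nabla^3F_p[w,w,\cdot]\big\|\le C(|s|^3+\|\xi\|)^{5/6}.$$

*Proof.* For each forward or backward vector $v$, let $P_v(s)$ be the Taylor polynomial of degree two of $s\mapsto v(u_0+w)$. The blocks of $V_q$ and $H_qV_{q'}$ are made of program vectors and finite sums of their outer products. So the coefficients of $P_v$ are program vectors, and each of their empirical moments is bounded.

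We show, by induction along (1) and (S1), that for every $\epsilon\in(0,1)$,
$$\|v(u_0+w+\xi)-P_v(s)\|\le C_\epsilon(|s|^3+\|\xi\|)^{1-\epsilon}.$$
This property is preserved by matrix products, inner products, outer products and division by a normalizer, since these operations have bounded derivatives in our norms.

For $\phi(z)$, replacing $z$ by $P_z$ costs $C\|z-P_z\|$. For $\phi'(z)\odot b$, replacing $(z,b)$ by $(P_z,P_b)$ costs
$$C\|b-P_b\|+C\|\min(1,|z-P_z|)\odot P_b\|\le C\|b-P_b\|+C_\epsilon\|z-P_z\|^{1-\epsilon},$$
by Hölder's inequality. After these replacements, the coordinatewise Taylor remainder has norm $O(|s|^3)$, by the moment bounds. There are finitely many operations, so the total loss in the exponent can be made arbitrarily small. ∎

*Step 1: sign symmetries.* Changing the sign of column $i$ of $W^1$, or of $a_c$, is an isometry that preserves the law of $u_0$. Since $\phi$ is odd, $F_{(i,c)}$ is odd under these two flips and even under all others. The vector $x^l_{(i,c)}$ is odd only in $i$, and $g^l_{(i,c)}$ is odd only in $c$.

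A program scalar that is odd under some flip has limit zero. Hence a contraction of derivatives of $F_{p_1},\dots,F_{p_k}$ at $u_0$ tends to zero unless each input index and each output index occurs an even number of times. This has three consequences.

- The kernel is $K=k_0I$, with $k_0\ge\mathbb E\phi(Z)^2>0$.
- All contractions with three factors tend to zero.
- A contraction of $p_0=(i,c)\notin S$ with three examples from $S$ tends to zero unless these are $(i,c')$, $(i',c')$ and $(i',c)$, for some $i'\ne i$ and $c'\ne c$.

Consider such a rectangle, and two opposite corners $p=(i,c)$ and $\bar p=(i',c')$. For any $u$,
$$\langle\nabla F_p(u),V_{\bar p}\rangle=\sum_{l=2}^L\big\langle g_p^l(u),g^l_{\bar p}(u_0)\big\rangle\big\langle x_p^{l-1}(u),x_{\bar p}^{l-1}(u_0)\big\rangle.$$
At $u_0$, the first factor is odd in $c$ and $c'$. Let $q=(i,c')$ and $q'=(i',c)$ be the other two corners. The derivative of the first factor along $V_q$ is odd in $i$ and $c$, and its derivative along $V_{q'}$ is odd in $i'$ and $c'$. Its mixed derivative along $V_q$ and $V_{q'}$, and its derivatives along $H_qV_{q'}$ and $H_{q'}V_q$, are odd in $i$ and $i'$.

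All of these tend to zero. By the product rule,
$$\nabla^3F_p[V_{\bar p},V_q,V_{q'}]\to0,\qquad\langle H_pV_{\bar p},\,H_qV_{q'}+H_{q'}V_q\rangle\to0.\tag{S16}$$
By relabelling, this holds with any corner in the role of $p$.

*Step 2: positivity of the remaining terms.* Define
$$U_i=\nabla\Theta_{(i,c),(i,c')}(u_0),\qquad U'_c=\nabla\Theta_{(i,c),(i',c)}(u_0),$$
and let $\chi_1=\lim\langle U_i,U_{i'}\rangle$ and $\chi_2=\lim\langle U'_c,U'_{c'}\rangle$. By permutation symmetry, these limits do not depend on the indices. They do not depend on $m$ either, since they involve only two columns of $W^1$ and two readout vectors.

The limiting Gram matrix of $U_1,\dots,U_m$ has a constant diagonal and constant off-diagonal entries $\chi_1$. It is positive semidefinite for every $m$, which forces $\chi_1\ge0$. The same argument gives $\lim\langle g^l_{(i,c)},g^l_{(i',c)}\rangle\ge0$.

We now show that $\chi_2>0$. Let $D$ be the direction that adds column $i'$ of $W^1$ to column $i$, so that $\|D\|\to1$. Denote derivatives along $D$ by a dot, and let $\zeta_l=\lim\langle\dot x_i^l,x_{i'}^l\rangle$, with $\zeta_0=1$.

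In the limit, $h_i^l$, $h_{i'}^l$ and $\dot h_i^l$ are jointly Gaussian. The first is independent of the other two, by the sign symmetries, and the covariance of the last two is $\zeta_{l-1}$. In particular the normalizer has zero limiting derivative. Gaussian integration by parts gives
$$\zeta_l=\frac{(\mathbb E\phi'(Z))^2}{\lim\|h_i^l\|^2}\,\zeta_{l-1}>0.$$

Now differentiate
$$\Theta_{(i,c),(i',c)}=\langle x_i^L,x_{i'}^L\rangle+\sum_{l\ge2}\langle g^l_{(i,c)},g^l_{(i',c)}\rangle\langle x_i^{l-1},x_{i'}^{l-1}\rangle$$
along $D$. Since $\langle x_i^l,x_{i'}^l\rangle\to0$ and the backward overlaps have nonnegative limits, we get $\lim\langle U'_c,D\rangle\ge\zeta_L$ for every $c$. Hence $\lim\|m^{-1}\sum_cU'_c\|\ge\zeta_L$. Letting $m\to\infty$ gives $\chi_2\ge\zeta_L^2>0$.

Since $K=k_0I$, we have $\nu=Y/(k_0+\lambda)$. Put $V=\sum_p\nu_pV_p$ and $H=\sum_p\nu_pH_p$. Expand $\langle H_{p_0}V,HV\rangle$ and $\langle HV_{p_0},HV\rangle$ over rectangles, using $\nabla\Theta_{qq'}=H_qV_{q'}+H_{q'}V_q$.

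Pairing $p_0$ with the opposite corner gives zero, by (S16). Pairing it with $(i,c')$ gives $\chi_1/2$, because the two terms of $U_i$ contribute equally under the exchange of $c$ and $c'$. In the same way, pairing it with $(i',c)$ gives $\chi_2/2$. Thus both inner products converge to
$$\Xi=\frac{\chi_1+\chi_2}{2(k_0+\lambda)^3}\,(YY^\top Y)_{ic}.\tag{S17}$$

*Step 3: expansion along the trajectory.* Consider any path $v_0,\dots,v_J$ of mass $O(\gamma)$, where $J$ may depend on $n$. Define
$$w_j=\sum_{k<j}\sum_p\varepsilon_{kp}V_p,\qquad w'_j=\sum_{k<j}\sum_p\varepsilon_{kp}H_pw_k,\qquad\xi_j=v_j-u_0-w_j-w'_j.$$
By Lemma 4, $\|\xi_{j+1}-\xi_j\|\le C|\varepsilon_j|(\gamma^2+\|\xi_j\|^{5/6})$. So $E=\max_j\|\xi_j\|$ satisfies $E\le C\gamma^3+C\gamma E^{5/6}$, which gives $E=O(\gamma^3)$. The error in Lemma 4 is therefore $O(\gamma^{5/2})$ along the whole path, including the segments between its points.

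Integrate $\nabla F_{p_0}$ along the path, and expand both gradients using Lemma 4. By Step 1, the terms with two or three factors are $o_P(1)$. So are the terms with four factors that contain a third derivative. Also $F_{p_0}(u_0)=o_P(1)$. Writing a bar for the average over indices $j$ and $j+1$, we are left with
$$F_{p_0}(v_J)=\sum_{j,p}\varepsilon_{jp}\Big[\langle H_{p_0}\bar w'_j,V_p\rangle+\langle H_{p_0}\bar w_j,H_pw_j\rangle+\langle V_{p_0},H_pw'_j\rangle\Big]+O(\gamma^{7/2})+o_P(1).$$

For the training trajectory, (S14) lets us replace $\varepsilon_j$ by $\Delta_j\nu$, at a cost of $o(\gamma^3)+o_P(1)$. Then $w_j=s_jV$ and $w'_j=s'_jHV$, where
$$s_j=\sum_{k<j}\Delta_k,\qquad s'_j=\sum_{k<j}\Delta_ks_k.$$
By (S17), up to $o_P(1)$ the sum equals
$$\Xi\sum_j\Delta_j\big(\bar s'_j+\bar s_js_j+s'_j\big)=\Xi\Big(s_Js'_J+\sum_j\Delta_js'_j\Big).$$

The increments $\Delta_j$ are geometric, with $\gamma_0\to0$ and $\gamma_T\to\gamma$. Summing the series and dividing by $\gamma$, we obtain
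$$\Phi(\gamma)_{ic}=\gamma^2\,\Xi\left[\frac\rho{1+\rho}+\frac{\rho^3}{(1+\rho)(1+\rho+\rho^2)}\right]+o(\gamma^2).$$
This is (6), with $\chi>0$.

For $\Phi_0$, use the path (5). By (S9), it satisfies (S14) with $\Delta_j=\gamma/J$ and $\nu=Y/k_0$. The same computation applies, and as $J\to\infty$ the bracket is replaced by $2/3$.

Finally, let $\lambda=0$. By Section A.3 and (S9), $\sup_t|\bar K_t-K|=o_P(1)$ and $\sum_t\eta|r_t|\le C|r_0|$. Since $K_{p_0q}=0$ for all $q\in S$, summing (S10) gives $\sup_t|f_t(p_0)-f_0(p_0)|=o_P(1)$. ∎
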